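# Split Thresholds, Not Loss Functions, Control How Fully Grown Decision Trees Overfit Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study greedy decision trees that are grown on noisily labeled data until every leaf is pure, and determine how much of the noise reaches their predictions. The dimension is arbitrary but fixed, and the sample size tends to infinity. First, every tree that interpolates the labels and uses the usual midpoint thresholds is inconsistent, at every positive noise rate. Second, whenever some pruning of the tree learns the target, we find the cost of not pruning. At a small noise rate $\eta$, the clean error is $(1+o(1))\eta$ for the squared, cross entropy and generalized cross entropy losses. No loss with a strictly concave impurity improves on this by more than a factor of two, even if it is tuned to $\eta$. Third, we remove this first-order error by moving each threshold onto the adjacent example with the rarer label. The resulting tree partitions the training set in the same way, needs no knowledge of the noise, and has clean error $O(\eta^{1+c})$ for some $c>0$.

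## Introduction

A greedy decision tree minimizes a loss function one split at a time, so it is natural to seek robustness to label noise by changing the loss. Wilton and Ye (2024) found two kinds of behavior. Their conservative losses stop growing the tree early, which resists noise but can underfit. The mean squared error (MSE), cross entropy (CE) and generalized cross entropy (GCE) losses keep splitting. In their experiments these three losses degrade almost identically, although GCE was designed for noisy labels (Zhang and Sabuncu 2018).

This paper asks why they degrade alike, by how much, and whether another loss could let a fully grown tree resist noise. The obstacle is that a flipped label ends up in a leaf with about one example, whose shape has been selected using the labels at every ancestor. Population analyses of splitting criteria do not apply to such leaves.

We obtain three results.

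- **Inconsistency.** With midpoint thresholds, no interpolating tree is consistent under label noise, however its splits are chosen.
- **The exact cost of overfitting.** For MSE, CE and GCE, the clean error equals the noise rate to first order. Every loss with a strictly concave impurity gives between one half of this error and all of it.
- **A remedy.** The first-order error is proportional to the distance of the thresholds from the locally rare labels. Making this distance zero gives error $O(\eta^{1+c})$ for all of these losses.

The last two results assume that the tree would learn the target if it were suitably pruned. They cover any number of classes and instance-dependent noise.

We next review earlier work and fix notation. We then present the results on losses and on thresholds, compare them with published experiments, and conclude. All proofs are in the appendices.

## Related Work

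Work on robust splitting criteria mostly concerns nodes with many examples. Ghosh, Manwani, and Sastry (2017) show that several criteria tolerate uniform noise in that regime. Yang, Gao, and Li (2019) and Wilton and Ye (2024) derive criteria from robust losses, while Sztukiewicz, Good, and Dubrawski (2024) report little benefit from loss design. Blanc et al. (2022) prove noise tolerance in the boosting framework of Kearns and Mansour (1999). Statistical guarantees for greedy trees typically limit their growth (Scornet, Biau, and Vert 2015; Chi et al. 2022; Xu, Cai, and Tan 2026). We determine what happens when growth continues to the end.

The closest precedent is the theorem of Cover and Hart (1967), by which the nearest neighbor rule has at most twice the Bayes risk. Breiman et al. (1984) compared the largest tree with that rule heuristically, and in one dimension the two coincide. Mallinar et al. (2022) call such overfitting *tempered*, and Manoj and Srebro (2023) prove it for shortest-program interpolation. Inconsistency results are known for deep forests (Tang, Garreau, and von Luxburg 2018; *Inconsistency of Deep Random Forests* 2026) and, pointwise, for honest trees (Cattaneo, Klusowski, and Tian 2022). Arnould, Boyer, and Scornet (2023) prove consistency of interpolating median forests, whose splits ignore the labels. We know of no earlier determination of the error of a fully grown greedy tree in a fixed dimension $d\ge2$.

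Galili and Meilijson (2016) study threshold placement for a single noise-free split and recommend the midpoint. Our results show that noise changes this conclusion. The principle that interpolation does little harm when it is confined to thin regions appears in Wyner et al. (2017) and Belkin, Hsu, and Mitra (2018). Our proofs use sample compression (Littlestone and Warmuth 1986) and a standard decomposition of trees into small pieces (see Frederickson 1985).

## Preliminaries

**Learning With Noisy Labels.** There are $K\ge2$ classes, and $e_y$ is the one-hot vector of class $y$. The input $x\in[0,1]^d$ has a distribution $\mu$ whose density is continuous with values in $[1/\kappa,\kappa]$. The true label is $f(x)$, for a measurable $f$.

We observe $n$ independent examples $(x_i,\tilde y_i)$. An example is *flipped* if $\tilde y\ne f(x)$. Given $x$, this has probability $\pi(x)\le\eta$, where $\eta>0$, and the wrong label may have any distribution. Let $\bar\eta=\int\pi\,d\mu$, so that $\bar\eta=\eta$ for uniform noise. The *clean error* of a classifier $T$ is
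$$\operatorname{err}(T)=\mu\{x:T(x)\ne f(x)\}.$$

We write *whp* for "with probability tending to one as $n\to\infty$", with everything else fixed. Almost surely the inputs lie in $(0,1)^d$ and no two share a coordinate.

**Decision Tree Learning.** A nonnegative loss $\ell$ assigns to a set $S$ of examples the value
$$\Phi(S)=\inf_{\hat y}\sum_{(x,\tilde y)\in S}\ell(\hat y,\tilde y)=|S|\,I(p),$$
where $p$ is the label distribution of $S$ and $I$ is the impurity.

A split sorts the examples of a node along one coordinate, its *direction*, and cuts between two consecutive examples, its *neighbors*. Its gain is $\Phi(S)-\Phi(S_{\rm left})-\Phi(S_{\rm right})$.

The *greedy tree* takes a split of largest gain at each node, stops when no gain is positive, and predicts the majority label in each leaf. Ties are broken by an ordering of the triples (direction, indices sent left, indices sent right), chosen independently of the data. Unless stated otherwise, each threshold lies midway between the two neighbors.

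## Strict Losses

We consider the losses that never stop early.

**Definition 1.** A loss is *strict* if its impurity is continuous and strictly concave on the simplex. A strict loss is *standard* if it is CE, or if it satisfies the following conditions:

(a) it is continuous in the predicted probability vector $\hat y$;

(b) $\ell(\hat y,y)=0$ exactly when $\hat y=e_y$;

(c) $\ell(e_c,y)$ has the same value for all $c\ne y$.

MSE, CE and GCE with $q\in(0,1)$ are standard. Their impurities are the Gini impurity, the entropy and $(1-\|p\|_{1/(1-q)})/q$ (Wilton and Ye 2024, Theorem 1). The square root of the Gini impurity, which is the small-$\lambda$ limit of their negative exponential impurity, is also strictly concave.

The following property is known; for entropy it is due to Fayyad and Irani (1992).

**Lemma 1.** *For a strict loss, every leaf of the greedy tree is pure, and the two neighbors of every split have different labels.*

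Our first result shows that interpolation with midpoint thresholds is never harmless. It needs no assumption on the target or on the algorithm.

**Theorem 1.** *Suppose $\bar\eta>0$. There is $c>0$, depending on the distribution, such that whp every axis-aligned tree that fits all observed labels and places each threshold midway between its two neighbors has clean error at least $c$.*

To measure the error caused by noise, we separate it from a failure to find the signal.

**Definition 2.** The greedy tree is *prunable* if there is a sequence $\varepsilon_n\to0$ for which the following holds whp. Some pruning has at most $\varepsilon_nn$ leaves and can be labeled so as to agree with $f$ on all but $\varepsilon_nn$ training inputs.

The learner does not have to find this pruning. The next condition is a qualitative form of the weak hypothesis assumption of Kearns and Mansour (1999).

**Proposition 1.** *Suppose that for each $\varepsilon>0$ there is $\gamma>0$ with the following property. Every box $B$ of positive volume in which no true class has conditional probability above $1-\varepsilon$ admits an axis-aligned halfspace $H$ with*
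$$\|\operatorname{Cov}(\mathbf 1_H(x),e_{\tilde y}\mid x\in B)\|\ge\gamma .$$
*Then the greedy tree is prunable for every strict loss.*

*For two classes and class-conditional noise with $\eta<1/2$, the condition holds if $f$ is a linear classifier, or if $\mu$ is uniform and $f$ is monotone.*

We can now state the main result.

**Theorem 2.** *For every $\varepsilon>0$ there is $\eta_0>0$ such that the following holds whp, whenever $\eta\le\eta_0$ and the greedy tree $T$ is prunable.*

*(a) For every strict loss,*
$$\tfrac12\bar\eta-\varepsilon\eta\le\operatorname{err}(T)\le\bar\eta+\varepsilon\eta .$$

*(b) For every standard loss,*
$$|\operatorname{err}(T)-\bar\eta|\le\varepsilon\eta .$$

*In (a), $\eta_0$ depends only on $\varepsilon,d,K$ and $\mu$. In (b), it may also depend on the loss.*

Under uniform noise the Bayes risk is $\eta$, and the risk of $T$ on noisy test labels is $\eta+(1-\frac{K\eta}{K-1})\operatorname{err}(T)$. Part (b) therefore says that unpruned CART has twice the Bayes risk, to first order. It also shows that the GCE parameter $q\in(0,1)$ has no first-order effect. Since $\eta_0$ in (a) does not depend on the loss, the lower bound applies even to a strict loss chosen with full knowledge of the noise.

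The mechanism is geometric. Almost every flipped example is enclosed by two parallel cuts, each lying in the empty gap between that example and a clean one. An unbiased gap has probability about $1/n$, and the leaf receives half of each gap. The loss can affect only one thing: between the two cuts, other splits may trim the part received from the first gap. A standard loss almost never permits this trimming.

The main difficulty is to prove that the gaps selected by the greedy algorithm are unbiased. We show that, given a small amount of side information, the whole tree can be reconstructed from the flipped examples and the coarse locations of the clean ones. These locations reveal almost nothing about the gaps.

## Tight Thresholds

The gain of a split does not depend on where the threshold lies between its neighbors. We use this freedom to obtain robustness.

**Definition 3.** Let $\beta\in[0,1]$. The tree $T_\beta$ has the same splits as the greedy tree, with thresholds placed as follows. Consider a split in direction $j$ with neighbors $z,z'$, where the label of $z$ is rarer in the node than that of $z'$. Its threshold is
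$$z_j+\beta(z'_j-z_j).$$
If the two labels are equally frequent, the midpoint is used. An example lying on a threshold stays on its original side. We call the thresholds of $T_0$ *tight*.

The usual tree is $T_{1/2}$. All the trees $T_\beta$ partition the training set in the same way, so all interpolate, and prunability does not depend on $\beta$.

**Theorem 3.** *Under the hypotheses of Theorem 2, for each $\beta\in[0,1]$, whp*
$$\beta\bar\eta-\varepsilon\eta\le\operatorname{err}(T_\beta)\le2\beta\bar\eta+\varepsilon\eta$$
*for every strict loss, and*
$$|\operatorname{err}(T_\beta)-2\beta\bar\eta|\le\varepsilon\eta$$
*for every standard loss.*

For tight thresholds the improvement is by a power of the noise rate.

**Theorem 4.** *There are $C,c>0$, depending only on $d,K,\kappa$, such that for every $\eta$ and every strict loss whose greedy tree is prunable, whp*
$$\operatorname{err}(T_0)\le C\eta^{1+c}.$$

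Under uniform noise with $\eta\to0$, the Gini tree with tight thresholds thus outperforms every prunable strict-loss tree with midpoint thresholds by an unbounded factor. The modification uses only the label counts already stored at each node. It requires no validation data or estimate of the noise.

## Comparison with Published Experiments

We report no new experiments. Three of the binary tasks of Wilton and Ye (2024) have noise-free tree accuracy above 90%. The table shows the accuracy, in percentage points, that their trees lose when uniform noise of rate $0.1$ is added. The first-order prediction of Theorem 2(b) is 10 for each loss.

| Dataset | MSE | CE | GCE |
|---|---|---|---|
| MNIST | 10.49 | 10.37 | 10.13 |
| Covertype | 10.19 | 10.30 | 9.75 |
| Mushrooms | 15.18 | 13.46 | 13.58 |

The comparison is only indicative, since the theorem is asymptotic and assumes continuous inputs. Mushrooms, where the agreement is worst, has only binary features.

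## Conclusions

We determined the first-order cost of growing a greedy tree to purity on noisy labels. Changing one strict loss for another can alter this cost by at most a factor of two, whereas tight thresholds remove it.

Our sharp constants concern small noise in fixed dimension, and the proof gives no practical value of $\eta_0$. We have not shown that every measurable target is prunable, that some strict loss approaches the constant $1/2$, or what the best exponent in Theorem 4 is.

## Appendix A. Proof of Lemma 1

For a vector $v$ of label counts write $\Phi(v)=\|v\|_1I(v/\|v\|_1)$, with $\Phi(0)=0$. Strict concavity gives $\Phi(v+w)\ge\Phi(v)+\Phi(w)$, with strict inequality exactly when $v,w$ are nonzero and not proportional. Hence a pure node has no positive gain. In an impure node, cutting off the first example has positive gain.

Suppose a chosen split has child counts $v,w$ and both neighbors have label $c$. One of $v,w$ is not a multiple of $e_c$, so
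$$2\Phi(v)+2\Phi(w)>[\Phi(v+e_c)+\Phi(w-e_c)]+[\Phi(v-e_c)+\Phi(w+e_c)].$$
Shifting the cut by one example, to one of the two sides, therefore increases the gain. The shifted cut has positive gain, so both its sides are nonempty. This contradicts the greedy choice. ∎

## Appendix B. Proof of Theorem 1

Throughout the appendices, $C$ denotes a constant depending only on $d,K,\kappa$, whose value may change. We write $a=b\pm c$ for $|a-b|\le c$. Statements about unions and disjointness of regions ignore null sets. Let
$$\psi(\sigma)=\sigma\log(e+1/\sigma).$$
This function is increasing and tends to $0$ at $0$. It satisfies $\psi(\sigma)\ge\sigma$, and $\psi(a\sigma)\le a\psi(\sigma)$ for $a\ge1$.

In any tree, *an example is a neighbor of at most $2d$ splits*. Indeed, after being the left neighbor in direction $j$, it is last in direction $j$ in every later node containing it. The same reasoning applies on the right.

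Let $P$ be a finite set of points with distinct coordinates. A *pivot tree on $P$* assigns to each node $t$ a closed box $B_t$ and a set $P_t\subseteq P\cap B_t$, starting from $[0,1]^d$ and $P$. An internal node cuts its box by an axis-aligned hyperplane through a *pivot* $z\in P_t$. The pivot is assigned to a specified child, and every other point goes to the child containing it. Boxes may be degenerate and point sets may be empty. Every point of $P$ interior to $B_t$ belongs to $P_t$.

**Lemma 2.** *Let $N\ge1$ and $\sigma N\ge1$. There is a set of at most $\exp(C\psi(\sigma)N)$ codes with the following property. Suppose $|P|\le N$, and take any family of at most $\sigma N$ nodes of a pivot tree on $P$, each carrying one of a bounded number of marks. Then their boxes, point sets, marks and ancestor relations can be recovered from $P$ and one code.*

*Moreover, there are at most $C\sigma N$ points of $P$, called anchors, which include the pivots of all faces of these boxes. If $P'\subseteq P$ contains the anchors, the family can also be recovered from $P'$ and one code, with its point sets restricted to $P'$.*

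*Proof.* Add the root and all lowest common ancestors to the family, obtaining at most $2\sigma N$ nodes. Keep the split at each node where the family branches. On each connecting path keep only the last split for each of the $2d$ faces, and make the off-path children leaves.

A later constraint on a face implies the earlier ones. This therefore gives a pivot tree with $s\le C\sigma N$ splits in which the family has the same boxes and point sets. Take its pivots as the anchors. It remains a pivot tree on $P'$.

Encode its shape, directions, pivot sides and marks, together with the number of points in each leaf. These data determine the tree from the top down, since each pivot is the last point sent left or the first point sent right. There are at most
$$C^s\binom{\lfloor N\rfloor+s+1}{s+1}$$
such codes. Summing over $s\le C\sigma N$ gives the bound. ∎

*Proof of Theorem 1.* We use the strong density theorem (see Jessen, Marcinkiewicz, and Zygmund 1935). For measurable $E$ and almost every $x\in E$, it states that $\operatorname{vol}(E\cap B)/\operatorname{vol}(B)\to1$ as the diameter of the axis-aligned box $B\ni x$ tends to zero.

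Any box in the cube containing $x$ can be shrunk about $x$ by a factor $r$. This leaves a fraction $r^d$ of its volume and a diameter of at most $r\sqrt d$. Hence there are $\rho>0$ and a set $F$ with $\int_F\pi\,d\mu\ge\bar\eta/2$ such that
$$\operatorname{vol}(B\cap\{f=f(x)\})\ge\rho\operatorname{vol}(B)\qquad\text{for all }x\in F\text{ and all boxes }x\in B\subseteq[0,1]^d .$$
Whp at least $\bar\eta n/3$ flipped examples lie in $F$.

Let $T$ be a tree as in the theorem with $\operatorname{err}(T)<c$. Each example is a neighbor at most $2d$ times. We can therefore choose a set $W$ of $w=\lfloor\bar\eta n/(6d+3)\rfloor$ flipped examples in $F$ that never contains both neighbors of a split. A leaf meeting $W$ is wrong on at least a fraction $\rho$ of its volume. These leaves thus have total volume at most $\kappa c/\rho$.

Move every threshold onto a neighbor outside $W$. This gives a pivot tree on the examples outside $W$. Each side of a leaf at most doubles. To see this, note that the leaf contains an example, and each face was at least as far from that example as the distance it moves. So $W$ lies in a union $U$ of leaves of this pivot tree with $\mu(U)\le2^d\kappa^2c/\rho$.

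Fix the index set of $W$ and a code from Lemma 2 with $N=n$ and $\sigma=1$. Then $U$ is determined by the examples outside $W$. A union bound shows that such a configuration has probability at most
$$2^ne^{Cn}(2^d\kappa^2c/\rho)^w,$$
which tends to zero when $c$ is small enough. ∎

## Appendix C. Proof of Proposition 1

Fix $\varepsilon>0$. Consider a split sending a fraction $w$ of a node left, with child label distributions $p_L,p_R$. Its empirical covariance is $w(1-w)(p_L-p_R)$. Its gain per example is a continuous function of $(w,p_L,p_R)$ that vanishes exactly when this covariance does.

By compactness there are $\gamma',c>0$ with two properties. Covariance of norm at least $\gamma/2$ forces gain per example at least $\gamma'$. Gain per example at least $\gamma'$ forces $c\le w\le1-c$.

Let $D=\lceil\max I/(\varepsilon\gamma')\rceil$. Prune each path at depth $D$, or earlier at the first node where one true class has empirical frequency at least $1-2\varepsilon$.

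Empirical frequencies of boxes, jointly with true and observed labels, converge uniformly. By induction on depth, whp every retained node has at least $c^Dn$ examples, and every retained split has gain per example at least $\gamma'$. The total gain is at most $n\max I$, so at most $\varepsilon n$ examples reach depth $D$.

Labeling the at most $2^D$ leaves by their majority true class thus makes at most $3\varepsilon n$ mistakes. Letting $\varepsilon$ decrease slowly with $n$ proves prunability.

For the two examples, the noise matrix is invertible, so it suffices to check the condition with true labels $f\in\{0,1\}$. Rescale $B$ to the unit cube, where $\operatorname{Var}f\ge\varepsilon/2$.

If $f=\mathbf 1\{\langle v,x\rangle>b\}$ with $\|v\|_1=1$, then
$$\operatorname{Cov}(f,\langle v,x\rangle)\ge\operatorname{Var}(f)\,\mathbb E|\langle v,x\rangle-b|\ge\frac{\varepsilon}{8d\kappa^2}.$$

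If $\mu$ is uniform and $f$ is monotone, the Efron–Stein inequality gives $\operatorname{Var}f\le2\sum_j\operatorname{Cov}(f,x_j)$. Here we use that $\mathbf 1\{u>\tau\}$ has variance $\tau(1-\tau)$ and covariance $\tau(1-\tau)/2$ with a uniform $u$.

In both cases some $|\operatorname{Cov}(f,x_j)|$ is at least $\varepsilon/C$. Since $x_j=\int_0^1\mathbf 1\{x_j>\tau\}\,d\tau$, some threshold has covariance at least as large in absolute value. ∎

## Appendix D. The Skeleton of a Greedy Tree

This appendix prepares the proofs of Theorems 2–4. Assume that the loss is strict, the tree is prunable, and $\eta\le1/20$. Write $T=T_\beta$ and
$$N=2\eta n,\qquad\nu=n\mu .$$
We call $\nu(U)$ the *mass* of $U$.

### Revealed and hidden examples

Let $T^\circ$ be the labeled pruning in Definition 2. Call its leaves *blocks* and its splits *top splits*.

By the count in Lemma 2, trees with $o(n)$ leaves induce $e^{o(n)}$ labelings of any $2n$ points. The Vapnik–Chervonenkis inequality therefore gives $\operatorname{err}(T^\circ)=o(1)$ whp. Say that a leaf of $T$ *dissents* if its label differs from that of its block. Then
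$$n\operatorname{err}(T)=\nu(\text{union of the dissenting leaves})+o(n).\tag{1}$$

Let $J$ index the examples at which $T^\circ\ne f$, together with the neighbors of the top splits. An example is *revealed* if it is flipped or indexed by $J$, and *hidden* otherwise. Every hidden example has the label of its block. Whp the set $P$ of revealed examples satisfies
$$|P|=\bar\eta n+o(n)\le N.$$

The set $J$ depends on the data, but it has only $e^{o(n)}$ possible values. In each probability estimate we fix $J$ and include this factor in a union bound.

For fixed $J$, condition on which examples are flipped and on the revealed examples. The hidden inputs are then independent, with common law $\mu'$ proportional to $(1-\pi)\,d\mu$. The number $h(U)$ of hidden inputs in a fixed set $U$ is binomial with mean $(1\pm3\eta)\nu(U)$.

By Lemma 1, every split has a revealed neighbor. Take it as the pivot, choosing the left neighbor if both are revealed. Moving each threshold onto its pivot gives a pivot tree on $P$ with at most $2dN$ splits. We call this tree the *skeleton*. It partitions the examples exactly as $T$ does. From now on $B_t$ is the skeleton box of $t$, and its box in $T$ is its *true box*.

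The child receiving the pivot is the *near* child, and the other is the *far* child. A *slab* of a node is the set of interior points of its box at less than a given distance from one face; the whole interior is allowed. The *gap* of a split $t$ is the slab of its far child lying between the two neighbors. It contains no example. Denote its mass by $g_t$.

**Lemma 3.** *Fix $\sigma>0$ and $\alpha\in[10\eta,1/2]$. Whp, every union $U$ of at most $\sigma N$ disjoint slabs of distinct skeleton nodes satisfies*
$$|h(U)-\nu(U)|\le\alpha\nu(U)+C_\alpha\psi(\sigma)N,$$
*where $C_\alpha$ depends only on $\alpha,d,K,\kappa$.*

*Proof.* For a fixed set $V$ and $s\ge0$, the Chernoff bound gives
$$\mathbb P\big(|h(V)-\nu(V)|>\alpha\nu(V)+s\big)\le2e^{-c_\alpha(\nu(V)+s)}.$$

Encode the nodes and the chosen faces by Lemma 2. Let $k_i$ be the integer part of the mass of the $i$th slab. Form $U^-$ from the slabs of masses $k_i$. Form $U^+$ from the slabs of masses $k_i+1$, using the whole box when necessary.

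Then $U^-\subseteq U\subseteq U^+$. Both sets have mass at least $\sum k_i$, and their masses are within $\sigma N$ of $\nu(U)$. Summing the Chernoff bound for $U^\pm$ over $J$, the codes and the integers $k_i$ gives at most
$$4\exp\big(C\psi(\sigma)N+o(n)\big)\,(1-e^{-c_\alpha})^{-\sigma N}e^{-c_\alpha s}.$$
Take $s$ to be a large multiple of $\psi(\sigma)N$. ∎

**Lemma 4.** *Fix $\sigma>0$. Whp, any collection of at most $\sigma N$ gaps has total mass at most $C\psi(\sigma)N$. The same holds for the skeleton boxes, and for the true boxes, of at most $\sigma N$ dissenting leaves.*

*Proof.* Gaps with a common direction are disjoint. Indeed, a later gap in the far child lies between two examples of that child, and hence beyond the earlier gap. Neither gaps nor dissenting skeleton leaves contain hidden examples. Lemma 3 with $\alpha=1/2$, applied in each direction, proves the first two claims.

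Now let $x$ lie in the true box of a leaf but not in its skeleton box. At the first split $t$ where the two trees route $x$ differently, $x$ lies in the gap and $T$ sends it to the near child.

Later thresholds in that child with the same direction lie on the near side of the pivot, so $x$ lies beyond all of them. Thus $t$ is the split defining that face of the leaf. The true box is therefore covered by the skeleton box and at most $2d$ gaps. ∎

In particular, all gaps and all dissenting leaves together have mass at most $CN$.

### Fragments and generic points

Extend the skeleton by arbitrary pivot splits until each leaf has at most one revealed point. The extended tree has at most $CN$ nodes. It is used only to define the following partition; "split" and "leaf" will otherwise refer to the original skeleton.

Fix an integer $R\ge2$. Working upward, delete a node whenever the undeleted component rooted there has at least $R$ nodes. Then delete all lowest common ancestors of deleted nodes. Only internal nodes are deleted. The remaining components are called *fragments*.

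There are at most $CN/R$ fragments. Each has fewer than $R$ nodes, a top node $a$, and at most one deleted node $b$ immediately below it. If there is no such $b$, take $B_b$ and $P_b$ to be empty. The *points of the fragment* are $P_a\setminus P_b$. There are fewer than $R$ of them, and these sets partition $P$.

In each fragment, form the grid of all axis-aligned hyperplanes through its points and through the faces of $B_a$ and $B_b$. Its *cells* are the grid boxes making up $B_a\setminus B_b$. The cells of all fragments partition the cube, and there are at most $CNR^{d-1}$ of them.

*Every box $B_t$ is a union of cells.* To check this, consider a split within a fragment. Its pivot is either a point of the fragment or a point of $P_b$. In the second case $B_b$ contains the pivot and lies on one side of the splitting hyperplane, so it has a face on that hyperplane. Either way the hyperplane belongs to the grid. The claim follows by induction from the bottom of the tree.

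For a point $z$ of a fragment, let $\rho_i(z)$ be the distance from $z_i$ to the nearest $i$th coordinate of another point of the fragment or of a face of $B_a$ or $B_b$. Call $z$ *generic* if
$$\prod_{i=1}^d\rho_i(z)\ge\delta/N.$$

**Lemma 5.** *There is a constant $C_0$ such that, with $\delta=R^{-C_0}$, whp all but $CN/R$ revealed points are generic.*

*Proof.* Apply Lemma 2 to the nodes $a,b$ of all fragments. Discard the anchors and the examples indexed by $J$, which number at most $CN/R+o(n)$. Put $w=\lceil N/R\rceil$, and suppose at least $(2d+1)w$ remaining points are not generic.

For each such point and each $i$, choose a point or face attaining $\rho_i$. A directed graph of outdegree at most $d$ is $(2d+1)$-colorable. Hence there is a set $W$ of $w$ of these points, none of which is chosen by another.

The fragment boxes can be recovered from $P\setminus W$ and a code. Build their grids using only $P\setminus W$. Each $z\in W$ lies in a cell of these coarser grids, and $\rho_i(z)$ is its distance to the nearer $i$th face of that cell.

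For $x$ in a coarse cell $Q$, define $\rho_i(x)$ in the same way. Direct integration gives
$$\int_Q\prod_i\rho_i(x)^{-1/2}\,dx=\sqrt{8^d\operatorname{vol}(Q)}.$$
By the Markov and Cauchy–Schwarz inequalities, the set on which $\prod_i\rho_i(x)<\delta/N$ has volume at most
$$\sum_Q\sqrt{8^d\delta\operatorname{vol}(Q)/N}\le C\sqrt{\delta R^{d-1}}.$$

Fix $J$, the index set of $W$ and the code. This small set is then determined by the examples outside $W$. Every example in $W$ must be flipped and fall in it. The total probability is therefore at most
$$\binom nw\exp\big(C\psi(1/R)N+o(n)\big)\Big(C\eta\sqrt{\delta R^{d-1}}\Big)^w\le\big(R^C\sqrt\delta\big)^w.$$
This tends to zero for a large enough $C_0$. ∎

We keep $\delta=R^{-C_0}$ from now on. If $z\in P_t$ is generic, each face of $B_t$ in direction $i$ either passes through $z$ or is at distance at least $\rho_i(z)$ from it. Two consequences follow.

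**(G1)** *If $V$ is the union of the boxes of some nondegenerate nodes, these nodes contain at most $C\eta\,\nu(V)/\delta$ generic points.*

Indeed, each such point is a vertex of a cell inside $V$ with volume at least $\delta/N$, and a cell has $2^d$ vertices. Note that every internal node is nondegenerate, since it contains two examples.

**(G2)** *Let a split $t$ in direction $j$ have a generic pivot $z$. The slab of its far child adjoining the pivot and of width $\rho_j(z)$ has volume at least $\delta/N$. Every other revealed point of $t$ is at distance at least $\rho_j(z)$ from the splitting hyperplane. Every cell meeting the slab spans its full width. Such slabs with the same direction and side are disjoint.*

To verify this, note that $t$ belongs to the fragment of $z$, since otherwise $z$ would lie on a face of $B_a$. The far child contains the other neighbor, so its box has side at least $\rho_i(z)$ in each direction $i$. This gives the volume bound.

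If $t$ is an ancestor of $b$, then $B_b$ lies on one side of the hyperplane, at distance at least $\rho_j(z)$. Otherwise $B_b$ is disjoint from $B_t$. In both cases the slab lies in $B_a\setminus B_b$. The remaining claims follow because its open interval in direction $j$ contains no grid coordinate of the fragment, and a point is a pivot at most once for each direction and side.

### Isolated points

Suppose the skeleton leaf of a revealed point $z$ is degenerate. Two opposite faces then pass through $z$. They come from two splits with pivot $z$ and the same direction. Denote the earlier one by $t_1(z)$ and the later one by $t_2(z)$. The leaf contains only $z$, and $t_2(z)$ is its parent.

Fix $\theta\in(0,1/3]$. Call a generic flipped point $z$ *isolated* if:

1. its block has label $f(z)$, and it is not a neighbor of a top split;
2. its skeleton leaf is degenerate;
3. the other neighbors of $t_1(z)$ and $t_2(z)$ are hidden;
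4. in every internal node containing $z$, at most a fraction $\theta$ of the examples are revealed.

The leaf of an isolated point dissents. At both $t_1(z)$ and $t_2(z)$, the label of $z$ is rarer than that of the other neighbor. Both thresholds of $T_\beta$ therefore lie a fraction $\beta$ of the way across their gaps, measured from $z$.

**Lemma 6.** *Whp all but $C\big(1/R+\eta/(\delta\theta)\big)N$ revealed points are isolated.*

*Proof.* Only $o(n)$ revealed points are unflipped or violate condition 1. Lemma 5 handles the points that are not generic. Consider the others.

The dissenting skeleton leaves have mass at most $CN$. By (G1), at most $C\eta N/\delta$ points violate condition 2.

By (G2), a violation of condition 3 gives a gap of mass at least $\delta/(C\eta)$. All gaps together have mass at most $CN$, so there are at most $C\eta N/\delta$ such violations.

Finally, take the maximal internal nodes whose revealed fraction exceeds $\theta$. They are disjoint and contain at most $N/\theta$ hidden examples in total. Lemma 3 bounds their mass by $CN/\theta$. By (G1), they contain at most $C\eta N/(\delta\theta)$ generic points. ∎

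## Appendix E. Proof of Theorem 4

For $\eta>1/20$ the bound is trivial once $C$ is large. Otherwise take
$$\theta=1/3,\qquad R=\lceil\eta^{-1/(C_0+1)}\rceil .$$
Then $\eta/\delta\le C/R$, so by Lemma 6 at most $CN/R$ revealed points are not isolated.

When $\beta=0$, the true leaf of an isolated point has volume zero. Every other dissenting leaf contains a revealed point that is not isolated. Lemma 4 and (1) give
$$\operatorname{err}(T_0)\le C\eta\,\psi(1/R)+o(1).$$
This proves the theorem with $c=1/(2C_0+2)$. ∎

## Appendix F. Proof of Theorems 2 and 3

Theorem 2 is the case $\beta=1/2$ of Theorem 3. Fix $\varepsilon\in(0,1/4)$. It suffices to prove Theorem 3 with $C\psi(\varepsilon)\eta$ in place of $\varepsilon\eta$.

We choose, in this order, a large $L\ge1/\varepsilon$, a large $R\ge1/\varepsilon$, and a small $\eta_0$. Put $\theta=\eta^{1-\varepsilon}$. Then $\theta$ and $\eta/(\delta\theta)$ both tend to zero with $\eta$.

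### The selected gaps are unbiased

For a split with a generic pivot, its *window* is the slab of the far child that adjoins the pivot and has mass $L$. For small $\eta$, the window lies inside the slab in (G2) and has width at most $CL\eta/\delta$.

By uniform continuity and $\pi\le\eta$, we may also assume that the densities of $\mu$ and $\mu'$ vary by a factor of at most $1+\varepsilon$ along any segment crossing a window in the direction of its split.

**Lemma 7.** *Let $\mathcal S$ be a set of splits with generic pivots, selected by a fixed rule from the skeleton and the set of generic points. Whp*
$$\sum_{t\in\mathcal S}g_t=|\mathcal S|\pm C\psi(\varepsilon)N .$$

*Proof.* Treat each of the $2d$ choices of direction and side separately. There are then at most $N$ windows, and they are disjoint.

*Occupancy.* Let $M_t$ be the number of hidden examples in the window of $t$. Call $t$ *typical* if $|M_t-L|\le2\varepsilon L$.

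Apply Lemma 3 with $\alpha=\varepsilon$ and $\sigma=1$, first to the overfull windows and then to the underfull ones. Each collection has at most $C_\varepsilon\psi(1)N/(\varepsilon L)$ members. Choose $L$ so that this is at most $\varepsilon N$. By Lemma 4, the atypical splits contribute at most $C\psi(\varepsilon)N$ to the sum.

For a typical split, (G2) shows that the other neighbor is the hidden example in the window nearest to the splitting hyperplane. Let $r_t\in[0,1]$ be its distance from the hyperplane, divided by the width of the window. Then
$$g_t=(1\pm\varepsilon)Lr_t.\tag{2}$$

*Reconstruction.* Let the *advice* consist of $J$, a code for the nodes $a,b$ of all fragments, and a code for the blocks and their labels. By Lemma 2, it has at most
$$\exp\big(C\psi(1/R)N+o(n)\big)\tag{3}$$
possible values.

Fix one value. Condition on the tie-breaking order, on which examples are flipped, and on the revealed examples. This fixes the cells and the generic points. Condition further on the cell containing each hidden example.

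If the advice is correct, these data determine the skeleton. Each cell lies in one block, so all labels are known. Starting at the root, stop at a node if it is pure. Otherwise consider the splits of that node that have a revealed pivot and whose hyperplane cuts no cell of its box. For each of them we know the indices and labels sent to either child, and hence its gain and priority.

The true split is among these candidates, because its children's boxes are unions of cells. It is best among all splits, so it is the best candidate. If two pivots represent it, take the left one, as in the definition of the skeleton. Continuing in this way recovers the skeleton, and hence $\mathcal S$ and its windows.

Run the same procedure for every value of the advice, correct or not. If it fails, or if its windows lack the disjointness, full-width or density properties above, let it output no windows. For each value, the output is now a function of the conditioned data.

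*Concentration.* Given those data, the hidden inputs are independent, each with law $\mu'$ restricted to its cell. Condition also on which window, if any, contains each of them. This fixes every $M_t$.

A cell that meets a window spans its full width. The relative positions of the hidden inputs across their windows are therefore independent, with densities between $(1+\varepsilon)^{-1}$ and $1+\varepsilon$ on $[0,1]$. Their minima $r_t$ are independent, and
$$\frac1{(1+\varepsilon)(M_t+1)}\le\mathbb Er_t\le\frac{1+\varepsilon}{M_t+1}.$$

For typical $t$, the variable $Lr_t$ thus lies in $[0,L]$ and has mean $1\pm C\varepsilon$. By Hoeffding's inequality, the sum of these variables differs from its mean by more than $\varepsilon N$ with probability at most $2\exp(-2\varepsilon^2N/L^2)$.

Choose $R$ so that $C\psi(1/R)\le\varepsilon^2/L^2$ in (3). The estimate then holds whp for all values of the advice at once, including the correct one. Combining it with (2) proves the lemma. ∎

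### Strict losses

Let $Z$ be the set of isolated points $z$ with two further properties:

- both gaps $g_{t_1(z)}$ and $g_{t_2(z)}$ are at most $L$;
- each face of the true box of $t_2(z)$ is displaced from the corresponding face of $B_{t_2(z)}$ by at most $\varepsilon$ times the side of $B_{t_2(z)}$ in that direction.

We claim that, for small $\eta$,
$$|P\setminus Z|\le C\varepsilon N.\tag{4}$$
Lemma 6 handles the points that are not isolated. At most $CN/L$ gaps exceed $L$.

Suppose the second property fails in direction $i$, where the box has side $s$. The gap of the split defining that face has width greater than $\varepsilon s$, and it adjoins the entire face. Every point of $B_{t_2(z)}$ therefore lies on a segment in direction $i$ of which at least a fraction $\varepsilon/2$ is covered by gaps.

Apply the one-dimensional Hardy–Littlewood maximal inequality along each coordinate line. It shows that the union of these boxes has volume at most $C/\varepsilon$ times that of the gaps, and hence mass at most $CN/\varepsilon$. By (G1), this excludes at most $C\eta N/(\varepsilon\delta)$ points. This proves (4).

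For $i=1,2$, apply Lemma 7 to the splits $t_i(z)$ of all generic points with degenerate skeleton leaves. Remove the points outside $Z$ using (4) and Lemma 4. Since $|P|=\bar\eta n+o(n)$, we obtain
$$\sum_{z\in Z}g_{t_i(z)}=\bar\eta n\pm C\psi(\varepsilon)N,\qquad i=1,2.\tag{5}$$

For $z\in Z$, let $g'_z$ be the mass of the part of the gap of $t_1(z)$ lying over the cross-section of $B_{t_2(z)}$. Then
$$0\le g'_z\le g_{t_1(z)}.\tag{6}$$

The true leaf of $z$ extends a fraction $\beta$ across each of its two gaps. Its cross-section differs from that of $B_{t_2(z)}$ by a relative volume of at most $C\varepsilon$. Both gaps lie within their windows, so the leaf has mass $(1\pm C\varepsilon)\beta(g_{t_2(z)}+g'_z)$.

By (4) and Lemma 4, all other dissenting leaves together have mass at most $C\psi(\varepsilon)N$. Equation (1) becomes
$$n\operatorname{err}(T_\beta)=\beta\sum_{z\in Z}\big(g_{t_2(z)}+g'_z\big)\pm C\psi(\varepsilon)N.\tag{7}$$
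Equations (5)–(7) give both bounds for strict losses. No choice of constant so far has depended on the loss.

### Standard losses

It remains to show that $g'_z=g_{t_1(z)}$ for all but $C\varepsilon N$ points of $Z$. We show that the splits $t_2(z)$ use up almost all the available gain.

Let $A=\log(1/\eta)$ for CE. For any other standard loss, let $A$ be the common value of $\ell(e_c,y)$ for $c\ne y$.

First, for small $\eta$, the total gain of all splits within the blocks is at most
$$\sum_{\text{blocks }S}\Phi(S)\le A(|P|+\varepsilon N).\tag{8}$$
For a continuous loss, this follows by predicting $e_c$ in a block with label $c$. For CE, predict probability $1-\eta$ for $c$ and $\eta/(K-1)$ for each other class. The total loss is then at most $|P|\log((K-1)/\eta)+2\eta n$, which gives (8).

Second, let $S$ be an internal node within a block, and suppose $z\in Z$ is first or last in $S$ in some direction. If $\hat y$ is optimal for $S$, cutting off $z$ has gain
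$$\Phi(S)-\Phi(S\setminus\{z\})\ge\ell(\hat y,\tilde y_z)\ge(1-\varepsilon)A.\tag{9}$$
For CE, the last inequality holds because the label of $z$ has frequency at most $\theta=\eta^{1-\varepsilon}$. For a continuous loss, comparison with the prediction $e_c$ gives $(1-\theta)\ell(\hat y,c)\le\theta A$. By compactness, $\hat y\to e_c$ uniformly as $\theta\to0$, and continuity gives (9).

Each $t_2(z)$ is a cut of this kind. By (4), (8) and (9), all other splits within the blocks have total gain at most $C\varepsilon NA$. At most $C\varepsilon N$ of them have gain at least $A/2$. Discard every point of $Z$ that is first or last, in any direction, at one of these splits. This discards at most $2d\cdot C\varepsilon N$ points.

Let $z$ be a remaining point. At every node strictly between $t_1(z)$ and $t_2(z)$, it is first or last in the direction of these two splits. By (9), the greedy split there has gain at least $A/2$. It must therefore be $t_2(z')$ for some other $z'\in Z$.

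Such a split removes only a degenerate box, so the skeleton box containing $z$ does not change. Hence $B_{t_1(z)}$ and $B_{t_2(z)}$ have the same cross-section, and $g'_z=g_{t_1(z)}$.

By Lemma 4, the discarded points affect (7) by at most $C\psi(\varepsilon)N$. Together with (5), this gives
$$\operatorname{err}(T_\beta)=2\beta\bar\eta\pm C\psi(\varepsilon)\eta .\qquad∎$$
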